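# An Exact Small-Gain Condition for Global Boundary Stabilization of Classes of Semilinear Parabolic Systems with Nonlocal Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which bounds of the form $|f(t,u)|^2\le\Gamma|u|^2$, with $\Gamma$ a positive operator on $L^1$, allow global exponential boundary stabilization of semilinear parabolic systems with a known nonlinearity $f$. The class defined by such a bound contains time-dependent nonlinearities and systems of any size, with a common diffusion coefficient and Dirichlet actuation of every component. In any space dimension, the class is stabilizable with uniform constants if and only if a spatially weighted small-gain condition holds. Two consequences follow. First, a geometric test decides, up to an arbitrarily small thickening, which patterns of nonlocal interaction tolerate arbitrarily large growth coefficients. This test is exact for scalar equations too. Second, on the unit interval, if the nonlinearity reads the state up to a distance $\ell$ in the direction of the actuator, then the critical growth coefficient of the class is asymptotic to an explicit constant times $\ell^{-3/2}$ as $\ell\to0$.

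**Keywords:** parabolic PDEs, nonlocal terms, boundary feedback, small-gain theorem, Carleman estimates.

## 1. Introduction

Gain assignment followed by a small-gain argument is a standard route to global stabilization of nonlinear ODEs. Karafyllis and Krstic [1] brought this route to 1-D parabolic Partial Differential Equations (PDEs) with boundary actuation and nonlocal nonlinearities of linear growth. They obtained global stabilizers for restricted growth coefficients, and proved that linear static boundary feedback cannot make the gain from a distributed input arbitrarily small. Later global designs also restrict the size of the nonlinearity or the degree of instability [2,3,4]. The backstepping results for Volterra nonlinearities in [5] are regional.

Controllability theory shows that size is not the only issue. A known *local* nonlinearity of linear growth can be overcome whatever its coefficient [6,7]. For nonlocal terms, null controllability is available for analytic kernels [8], certain rank-one kernels [9], and kernels that decay rapidly in time [10]. Olive [11] reduces the question to the Fattorini–Hautus test for a class of linear time-invariant kernels, and exhibits kernels that fail the test. See [12] for a survey. These works leave open which combinations of size and spatial structure of a nonlinear term are compatible with global stabilization.

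The present work answers this question for classes defined by a pointwise bound $|f(t,u)|^2\le\Gamma|u|^2$. It has three main results.

- **An exact condition (Theorem 3.4).** The class is globally exponentially stabilizable, with uniform constants, if and only if a weighted small-gain condition holds. For locally Lipschitz plants, stabilization is achieved by sampled-data boundary feedback.
- **A geometric test (Theorem 4.2).** If a closed interaction pattern has no "fort", it imposes no limit on the growth coefficient. If it has one, every thickening of the pattern supports a scalar, linear, time-invariant plant that cannot be stabilized.
- **A sharp law for short-range interactions (Theorem 4.3).** On $(0,1)$, for a fixed interaction profile scaled to range $\ell$, the critical coefficient is either infinite or asymptotic to $m_*\ell^{-3/2}$, with $m_*$ explicit.

Two restrictions should be kept in mind. The controller measures the whole state, actuates every component, and knows $f$, including its future dependence on time. Moreover, the necessity parts of Theorems 3.4 and 4.3 use time-dependent systems of several equations. For scalar or time-invariant plants alone, those two theorems give sufficient conditions only.

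Several ideas are borrowed. The passage from a weighted inequality to a control, by duality and a fixed point, follows Fursikov and Imanuvilov [6]. The necessity proof adapts the separation argument behind the exactness of scaled small-gain tests for robust *stability* [13,14]. The geometric test is a continuum version of zero forcing on graphs [15], and the word "fort" comes from that subject [16]. The weighted identities, and the use of wave packets to show that they are sharp, are classical [17]. The exponent $3/2$ corresponds to the exponent $2/3$ for local potentials in the work of Meshkov [18] and Duyckaerts, Zhang and Zuazua [19].

Section 2 gives an example. Section 3 states the exact condition and Section 4 describes the resulting limitations. All proofs are in Section 5. Section 6 returns to the example and Section 7 concludes.

**Notation.**

* $\mathbb R_+=[0,+\infty)$, and $u[t]$ is the profile $x\mapsto u(t,x)$.
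* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the spatial $L^2$ norm and inner product.
* For an operator $\Gamma$ on $L^1(\Omega)$, $\|\Gamma\|$ is its norm and $\Gamma^*$ is its adjoint on $L^\infty(\Omega)$.
* For a positive function $a(t,x)$, we set $\|v\|_a^2=\int_0^\infty\int_\Omega |v|^2/a\,dx\,dt$.
* Inequalities between functions hold almost everywhere. The positive constants $c,C$ may change from line to line.

## 2. A Motivating Example

Consider, for $x\in(0,1)$, the system

$$u_t=u_{xx}+M\varphi(t,x)\left(\frac1{2\ell}\int_{x-\ell}^{x+\ell}|u(t,y)|^2dy\right)^{1/2},\qquad u(t,0)=0,\quad u(t,1)=U(t). \tag{2.1}$$

Here $u$ takes values in $\mathbb R^n$ and is extended by zero, $0<\ell<1/2$, and $\varphi$ is a known function with $|\varphi|\le1$. This is a variant of the example in [1], with the norm of the state replaced by a local root mean square.

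The nonlinearity has linear growth coefficient at most $M$, with equality when $|\varphi|\equiv1$. For such $\varphi$, Theorem 3.3 of [1] shows that the static small-gain design of that paper requires

$$M<\frac{\pi^3}{\sqrt{\pi^2-6}}\approx15.8, \tag{2.2}$$

however small $\ell$ is. Yet at $\ell=0$ the nonlinearity becomes local, and every $M$ can be handled. It is not evident whether a true limitation exists for small $\ell>0$, or how large it is.

## 3. An Exact Small-Gain Condition for Boundary Feedback Design

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. Let $\Sigma\subseteq\partial\Omega$ be nonempty and relatively open, and let $q\in\mathbb R$. Consider

$$u_t=\Delta u-qu+f(t,u[t])\ \text{ in }\Omega,\qquad u=U\ \text{ on }\Sigma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Sigma, \tag{3.1}$$

where $u$ and $U$ take values in $\mathbb R^n$. A *trajectory* is a function $u\in C^0(\mathbb R_+;L^2)\cap L^2_{loc}(\mathbb R_+;H^1)$ that satisfies the PDE in the sense of distributions and has zero trace on $\partial\Omega\setminus\Sigma$. Its trace on $\Sigma$ is the control. A statement about all trajectories therefore applies regardless of the controller that generates them.

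**Definition 3.1 (Classes of Plants):** *A gain operator is a bounded linear operator $\Gamma$ on $L^1(\Omega)$ that preserves nonnegativity. For $\varepsilon\ge0$, the class $\mathcal F(\Gamma,\varepsilon)$ consists of all continuous maps $f:\mathbb R_+\times L^2(\Omega;\mathbb R^n)\to L^2(\Omega;\mathbb R^n)$, for all $n\ge1$, such that*

$$\Big\|\big(|f(t,u)|-\sqrt{\Gamma|u|^2}\big)_+\Big\|\le\varepsilon\|u\|\quad\text{for all }t,u. \tag{3.2}$$

*We write $\mathcal F(\Gamma)=\mathcal F(\Gamma,0)$. A class is uniformly stabilizable if there are $G,\sigma>0$ such that every plant in it has, from every initial state $u_0\in L^2$, a trajectory with*

$$\|u[t]\|\le G\exp(-\sigma t)\|u_0\|\quad\text{for all }t\ge0. \tag{3.3}$$

Thus $\mathcal F(\Gamma)$ is defined by $|f(t,u)|^2\le\Gamma|u|^2$. This covers local terms, integral terms, shifted arguments, and the separable terms of [1].

Let $P_\lambda=\Delta-q-\lambda$. The test functions on which the control has no direct effect form the space

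$$Z=\{z\in H^2(\Omega;\mathbb C)\cap H^1_0(\Omega;\mathbb C):\ \partial_\nu z=0\text{ on }\Sigma\}.$$

**Definition 3.2 (Weighted Small-Gain Condition):** *A pair $(a,b)$ of measurable functions on $\Omega$, bounded above and below by positive constants, is admissible if $\Gamma^*(1/a)\le1/b$. Condition* **(SG)** *holds if for every $\alpha\ge0$ there is an admissible pair such that*

$$\int_\Omega a|z|^2dx<\int_\Omega b\,|P_\lambda z|^2dx\quad\text{for all }z\in Z\setminus\{0\}\text{ and all }\lambda\text{ with }\operatorname{Re}\lambda=\alpha. \tag{3.4}$$

Admissibility gives $\int|f(t,u)|^2/a\le\int|u|^2/b$ for $f\in\mathcal F(\Gamma)$. So the nonlinearity has weighted gain at most one. The next result shows that (3.4) allows a weighted gain below one to be assigned to the linear part.

**Proposition 3.3 (Weighted Gain Assignment):** *Suppose that (SG) holds. Then there exist*

* *constants $\gamma\in(0,1)$ and $C,\sigma>0$,*
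* *weights $a,b$ on $\mathbb R_+\times\Omega$, bounded above and below by positive constants, with $(a[t],b[t])$ admissible for every $t$,*
* *a positive function $E\in C^1(\mathbb R_+)$ with $E(0)=1$ and $E(t)\le C\exp(-\sigma t)$,*
* *a linear map $(u_0,v)\mapsto w$, defined on $L^2(\Omega)\times L^2(\mathbb R_+\times\Omega)$,*

*such that $u=Ew$ is a trajectory of $u_t=\Delta u-qu+Ev$ with $u[0]=u_0$, and*

$$\|w\|_b^2\le\gamma^2\big(\|u_0\|^2+\|v\|_a^2\big), \tag{3.5}$$

$$\sup_{t\ge0}\|w[t]\|^2+\int_0^\infty\|\nabla w[t]\|^2dt\le C\big(\|u_0\|^2+\|v\|_a^2\big). \tag{3.6}$$

*Moreover, for fixed $u_0$ and $t$, weak convergence of $v$ implies strong $L^2$ convergence of $w[t]$.*

The main result says that this small-gain design succeeds whenever any design does.

**Theorem 3.4 (The Weighted Small-Gain Condition is Necessary and Sufficient):** *For every gain operator $\Gamma$, the following statements are equivalent.*

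1. *Condition (SG) holds.*
2. *$\mathcal F(\Gamma)$ is uniformly stabilizable.*
3. *$\mathcal F(\Gamma,\varepsilon)$ is uniformly stabilizable for some $\varepsilon>0$.*
4. *For some $\varepsilon>0$, every plant in $\mathcal F(\Gamma,\varepsilon)$ has, from every initial state, a trajectory that tends to zero in $L^2$.*

*The equivalence remains true if the classes are restricted to plants that are globally Lipschitz in $u$.*

**Corollary 3.5 (Global Exponential Stabilization by Sampled-Data Feedback):** *Suppose that (SG) holds. There are $T,G,\sigma>0$ with the following property. Let $f\in\mathcal F(\Gamma)$ be Lipschitz in $u$ on bounded subsets of $\mathbb R_+\times L^2$. Then there are maps $\mathcal K_j:L^2(\Omega;\mathbb R^n)\to L^2((0,T)\times\Sigma;\mathbb R^n)$ such that (3.1), with*

$$U(jT+\cdot)=\mathcal K_j(u[jT]),\qquad j=0,1,2,\dots, \tag{3.7}$$

*has a unique trajectory from every initial state, and this trajectory satisfies (3.3). If $f$ does not depend on $t$, then $\mathcal K_j$ does not depend on $j$. If*

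$$|f(t,u)-f(t,\tilde u)|^2\le\Gamma|u-\tilde u|^2\quad\text{for all }t,u,\tilde u, \tag{3.8}$$

*then the maps $\mathcal K_j$ are globally Lipschitz and are obtained by a geometrically convergent iteration.*

**Remarks: (a)** Define the *critical growth coefficient* $M^*(\Gamma)$ as the supremum of all $M$ for which $\mathcal F(M^2\Gamma)$ is uniformly stabilizable. Theorem 3.4 gives

$$M^*(\Gamma)^2=\inf_{\alpha\ge0}\ \sup_{(a,b)\text{ admissible}}\ \inf_{z\in Z\setminus\{0\},\ \operatorname{Re}\lambda=\alpha}\frac{\int b|P_\lambda z|^2}{\int a|z|^2}. \tag{3.9}$$

For each $\alpha$, the admissible pairs that satisfy (3.4) form a convex set (see Fact I below).

**(b)** There is no conflict with Theorem 3.3 of [1]. The norms in (3.5) are weighted, and $w[t]$ may depend on future values of $v$. The feedback (3.7) is still causal, because the future of $v$ is predicted from the model.

## 4. Fundamental Limitations Caused by Nonlocal Terms

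When is arbitrary gain assignment possible? We describe the structure of the nonlocal terms by a closed set $\mathcal R\subseteq\bar\Omega\times\bar\Omega$. The relation $(x,y)\in\mathcal R$ means that the state at $y$ may enter the equation at $x$.

A gain operator is *carried by* $\mathcal R$ if the following holds: whenever $A,B\subseteq\bar\Omega$ are relatively open, $(A\times B)\cap\mathcal R=\emptyset$, and $g$ vanishes outside $B$, then $\Gamma g=0$ on $A$. The *thickening* $\mathcal R_r$ consists of all $(x,y)\in\bar\Omega\times\bar\Omega$ such that $|x-x'|\le r$ and $|y-y'|\le r$ for some $(x',y')\in\mathcal R$.

**Definition 4.1 (Fort):** *The exposed part of a closed set $S\subseteq\bar\Omega$ is $\operatorname{ex}(S)=S\cap\big(\overline{\Omega\setminus S}\cup\bar\Sigma\big)$. A nonempty closed set $S$ is a fort of $\mathcal R$ if for every $y\in\operatorname{ex}(S)$ there is $x\in S$ with $(x,y)\in\mathcal R$.*

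Informally, every point through which diffusion can carry the control into a fort is read by a nonlocal term that acts inside the fort.

**Theorem 4.2 (Geometric Test for Arbitrary Growth Coefficients):** *Let $\mathcal R\subseteq\bar\Omega\times\bar\Omega$ be closed.*

**(a)** *If $\mathcal R$ has no fort, then there is $r>0$ such that $\mathcal F(M^2I+\Gamma)$ is uniformly stabilizable for every $M\ge0$ and every gain operator $\Gamma$ carried by $\mathcal R_r$.*

**(b)** *If $\mathcal R$ has a fort, then for every $r>0$ there are a scalar linear plant*

$$f(u)=c_0u-\sum_{j=1}^N\varphi_j\int_\Omega g_ju\,dy,\qquad c_0\in\mathbb R,\quad\varphi_j,g_j\in C^\infty(\bar\Omega),\quad\operatorname{supp}\varphi_j\times\operatorname{supp}g_j\subseteq\mathcal R_r, \tag{4.1}$$

*and a real $z\in Z\setminus\{0\}$, such that every trajectory satisfies $\langle u[t],z\rangle=\exp(t)\langle u[0],z\rangle$.*

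By the Cauchy–Schwarz inequality, (4.1) belongs to a class of the type in (a). The two parts are therefore complementary.

**Remarks: (a)** Let $\Omega=(0,1)$ and $\Sigma=\{1\}$. The largest point of any $S$ is exposed, and $[0,y]$ is a fort whenever $(x,y)\in\mathcal R$ with $x\le y$. So there is no fort exactly when $y<x$ on $\mathcal R$. The absence of forts thus extends strict-feedback structure to general domains.

**(b)** A single separable term has the pattern $\mathcal R=A\times B$, with $A,B$ closed. Let $O$ be the union of the components of $\bar\Omega\setminus B$ that meet $\bar\Sigma$. Every fort avoids $O$ and meets $A$. Conversely, $\bar\Omega\setminus O$ is a fort if it meets $A$. Hence there is no fort exactly when each point of $A$ can be joined to $\bar\Sigma$ without touching $B$.

Every thickening of the diagonal has forts. The next result measures the limitation that this creates. Let $\Omega=(0,1)$ and $\Sigma=\{1\}$, let $\kappa$ be a probability measure on $[-1,1]$, and extend functions by zero. Define

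$$(\Gamma_\ell g)(x)=\int g(x+\ell r)\,\kappa(dr),\qquad\hat\kappa(\vartheta)=\int\exp(\vartheta r)\,\kappa(dr). \tag{4.2}$$

**Theorem 4.3 (Sharp Law for Short-Range Interactions):** *Fix $q\in\mathbb R$. If $\kappa((0,1])=0$, then $M^*(\Gamma_\ell)=+\infty$ for every $\ell>0$. Otherwise,*

$$\lim_{\ell\to0^+}\ell^{3/2}M^*(\Gamma_\ell)=m_*:=\left(2\int_0^\infty\frac{\vartheta^2}{\hat\kappa(\vartheta)}\,d\vartheta\right)^{1/2}<+\infty. \tag{4.3}$$

*In the latter case, let $m>m_*$. There is an $n$, independent of $\ell$, such that for all small $\ell$ some plant with $n$ components, of the form*

$$f(t,u)=m\ell^{-3/2}\varphi[t]\sqrt{\Gamma_\ell|u|^2},\qquad|\varphi|\le1, \tag{4.4}$$

*has an open half-space of initial states from which every trajectory grows at least like $\exp(t)$.*

## 5. Proofs of Main Results

We first enlarge the domain. Move $\partial\Omega$ outward along the normal by a small, smooth, nonnegative function that is positive exactly on $\Sigma$. This gives a smooth bounded domain $D\supset\Omega$ with $D\cap\partial\Omega=\Sigma$. Put $\Omega'=D\setminus\bar\Omega$. We use three properties of this construction.

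* Functions in $H^1_0(D)$ have zero trace on $\partial\Omega\setminus\Sigma$.
* A function in $H^2(D)\cap H^1_0(D)$ that vanishes on $\Omega'$ restricts to an element of $Z$.
* An element of $Z$, extended by zero, belongs to $H^2_{loc}(D)$.

**Fact I:** *A convex combination of admissible pairs is admissible.*

To see this, let $(a,b)=\sum s_j(a_j,b_j)$. For constants $c_j$ with $\sum s_jc_j=1$, the Cauchy–Schwarz inequality gives $1/a\le\sum s_jc_j^2/a_j$. Therefore $\Gamma^*(1/a)\le\sum s_jc_j^2/b_j$. Outside one null set, this holds for a countable dense set of such vectors $(c_j)$, and hence for all of them. At the point $x$, choose $c_j=b_j(x)/b(x)$. The right side becomes $1/b(x)$.

**Proof of Proposition 3.3:**

*Step 1: an estimate on $D$.* Fix $\alpha\ge0$ and a pair that satisfies (3.4). We claim that, for some integer $k\ge2$,

$$\int_\Omega a|z|^2\le\Big(1-\frac1k\Big)\int_\Omega b|P_\lambda z|^2+k\int_{\Omega'}\big(|z|^2+|P_\lambda z|^2\big) \tag{5.1}$$

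for all $z\in H^2(D)\cap H_0^1(D)$ and all $\lambda$ with $|\operatorname{Re}\lambda-\alpha|\le1/k$.

Otherwise there are counterexamples $(z_k,\lambda_k)$ with $\int_\Omega a|z_k|^2=1$. In $L^2(D)$, the norms of $z_k$ are bounded above and below, and the norms of $P_{\lambda_k}z_k$ are bounded. Since $|\operatorname{Im}\lambda|\,\|z\|\le\|P_\lambda z\|$, the sequence $\lambda_k$ is bounded. Elliptic regularity then bounds $z_k$ in $H^2(D)$. Pass to a subsequence with $\lambda_k\to\lambda$, and with $z_k\to z$ weakly in $H^2$ and strongly in $L^2$. Then $z=0$ on $\Omega'$ and $\int_\Omega b|P_\lambda z|^2\le1=\int_\Omega a|z|^2$. This contradicts (3.4).

Choose $\bar\alpha\ge0$ with $q+\bar\alpha\ge2(1+\|\Gamma\|)$. By compactness, finitely many pairs and a single $k$ give (5.1) for all values of $\operatorname{Re}\lambda$ in $[0,\bar\alpha]$. Extend these pairs to $\Omega'$ by $a=1$ and $b=2k$. Put $\gamma_0=1-1/k$ and $Q_\alpha=\partial_t+\Delta-q-\alpha$.

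Let $\mathcal X$ be the space of real functions in $H^1(\mathbb R_+;L^2(D))\cap L^2(\mathbb R_+;H^2(D)\cap H^1_0(D))$ that vanish for large $t$. Double integrals below include integration over $t\in\mathbb R_+$. Plancherel's theorem in time shows that, for each $\alpha\in[0,\bar\alpha]$, one of our pairs satisfies

$$\|z[0]\|^2+\iint_Da z^2\le\gamma_0\iint_Db(Q_\alpha z)^2+(k+1)\iint_{\Omega'}z^2 \tag{5.2}$$

for all $z\in\mathcal X$ with $z[0]=0$.

For $\alpha=\bar\alpha$, the restriction $z[0]=0$ can be removed. Multiplying $-Q_{\bar\alpha}z$ by $z$ and integrating gives

$$\|z[0]\|^2+(q+\bar\alpha)\iint_Dz^2\le(q+\bar\alpha)^{-1}\iint_D(Q_{\bar\alpha}z)^2.$$

So (5.2) holds on all of $\mathcal X$ with the constant admissible pair $(a_0,b_0)=(1,(1+\|\Gamma\|)^{-1})$.

*Step 2: slow variation of $\alpha$.* For small $\sigma>0$, define $\alpha(t)=\max(\bar\alpha-\sigma^2t,0)$ and

$$Q=\partial_t+\Delta-q-\alpha(t)+\sigma.$$

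For $j\ge0$, let $\chi_j(t)=\cos(\pi(\sigma t-j)/2)$ when $|\sigma t-j|\le1$, and $\chi_j(t)=0$ otherwise. Then $\sum\chi_j^2=1$ on $\mathbb R_+$, and $\chi_j(0)=0$ for $j\ge1$.

Let $\alpha_j=\alpha(j/\sigma)$. For $j\ge1$, let $(a_j,b_j)$ be the pair associated with $\alpha_j$ in Step 1. Set $(a,b)=\sum_{j\ge0}\chi_j^2(a_j,b_j)$. By Fact I, its restriction to $\Omega$ is admissible at each time.

On the support of $\chi_j$ we have $|Q_{\alpha_j}(\chi_jz)-\chi_jQz|\le4\sigma|z|$. Almost every $t$ lies in two such supports. Apply (5.2) to each $\chi_jz$, use $(X+Y)^2\le(1+\sigma)X^2+(1+\sigma^{-1})Y^2$, and sum. We obtain

$$\|z[0]\|^2+\iint_Daz^2\le\gamma_0(1+\sigma)\iint_Db(Qz)^2+C\sigma\iint_Daz^2+(k+1)\iint_{\Omega'}z^2,$$

with $C$ independent of $\sigma$. Fixing $\sigma$ small enough gives $\gamma<1$ and $C_1>0$ such that

$$\|z[0]\|^2+\iint_Daz^2\le\gamma^2\left(\iint_Db(Qz)^2+C_1\iint_{\Omega'}z^2\right)\quad\text{for all }z\in\mathcal X. \tag{5.3}$$

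*Step 3: duality.* Extend $u_0$ and $v$ by zero to $D$. By (5.3), the map

$$(Qz,z|_{\Omega'})\mapsto\langle u_0,z[0]\rangle+\iint_Dvz$$

is a well-defined linear functional. For the Hilbert norm given by the parenthesis in (5.3), its norm is at most $\gamma(\|u_0\|^2+\|v\|_a^2)^{1/2}$. The Riesz theorem, applied on the closure of its domain, gives functions $w,h$, linear in $(u_0,v)$, with

$$\langle u_0,z[0]\rangle+\iint_Dvz+\iint_DwQz+\iint_{\Omega'}hz=0\quad\text{for all }z\in\mathcal X, \tag{5.4}$$

$$\iint_D\frac{w^2}{b}+\frac1{C_1}\iint_{\Omega'}h^2\le\gamma^2\big(\|u_0\|^2+\|v\|_a^2\big). \tag{5.5}$$

The usual weak solution of the Dirichlet problem

$$w_t=\Delta w-(q+\alpha(t)-\sigma)w+v+\mathbf 1_{\Omega'}h\ \text{ in }D,\qquad w[0]=u_0, \tag{5.6}$$

also satisfies (5.4). It coincides with $w$, because $Q\mathcal X$ contains every $L^2$ function that vanishes for large $t$.

Now (5.5) gives (3.5). The energy identity for (5.6), together with (5.5), gives (3.6). The map from the source term in (5.6) to its contribution to $w[t]$ is bounded from $L^2$ into $H^1_0(D)$, hence compact into $L^2(D)$. This proves the convergence assertion. Finally, take $E(t)=\exp\int_0^t(\alpha(s)-\sigma)ds$ and restrict $w$ to $\Omega$. ◁

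For necessity we use finite families $(z_j,\lambda_j)$, with $z_j\in Z$ and $\operatorname{Re}\lambda_j=\alpha$. For such a family, put

$$\rho=\Big(\sum_j|z_j|^2\Big)^{1/2},\qquad p=\Big(\sum_j|P_{\lambda_j}z_j|^2\Big)^{1/2}.$$

We call the family an *$\varepsilon$-obstruction of level $\alpha$* if $\|\rho\|=1$ and

$$\int_\Omega pg\le\int_\Omega\rho\sqrt{\Gamma g^2}+\varepsilon\|g\|\quad\text{for all nonnegative }g\in L^2(\Omega). \tag{5.7}$$

**Fact II:** *If no admissible pair satisfies (3.4) at a given $\alpha$, then an $\varepsilon$-obstruction of level $\alpha$ exists for every $\varepsilon>0$.*

Fix $\delta\in(0,1)$. The set $\mathcal W=\{a:\delta\le a\le\delta^{-1}\}$ is convex and weakly compact in $L^2(\Omega)$. For $a\in\mathcal W$, define

$$b_a=\big(\Gamma^*(1/a)+\delta^2/a\big)^{-1}.$$

The pair $(a,b_a)$ is admissible. Fact I, applied to $\Gamma+\delta^2I$, shows that $a\mapsto b_a$ is concave. Hence, for $z\in Z$ with $\|z\|=1$ and for $\operatorname{Re}\lambda=\alpha$, the functional

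$$J_{z,\lambda}(a)=\int b_a|P_\lambda z|^2-\int a|z|^2$$

is concave.

It is also upper semicontinuous in $L^2$. Indeed, suppose $a_k\to a$ almost everywhere. Then $\inf_{l\ge k}1/a_l$ increases to $1/a$. Since $\Gamma^*$ is positive and weak-star continuous, the images of these functions increase to $\Gamma^*(1/a)$. Thus $\limsup b_{a_k}\le b_a$, and Fatou's lemma applies because $b_{a_k}\le\delta^{-3}$.

The sets $\{a\in\mathcal W:J_{z,\lambda}(a)\ge\delta\}$ are therefore weakly closed. By hypothesis, their intersection is empty. So finitely many of them, defined by $J_1,\dots,J_N$, already have empty intersection. In $\mathbb R^N$, separate $[\delta,\infty)^N$ from the convex set

$$\{\xi:\ \text{there is }a\in\mathcal W\text{ with }\xi_j\le J_j(a)\text{ for all }j\}.$$

This yields $s_j\ge0$ with $\sum s_j=1$ and $\sum s_jJ_j\le\delta$ on $\mathcal W$. The family $(\sqrt{s_j}z_j,\lambda_j)$ has $\|\rho\|=1$ and

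$$\int b_ap^2\le\int a\rho^2+\delta\quad\text{for all }a\in\mathcal W. \tag{5.8}$$

Let $g\ge0$ with $\|g\|=1$, and put $\tilde g=\sqrt{\Gamma g^2}$. Let $a$ be $\tilde g/\rho$ truncated to $[\delta,\delta^{-1}]$, with $a=\delta^{-1}$ where $\rho=0$. In each of the three cases of the truncation,

$$a\rho^2+\tilde g^2/a\le2\rho\tilde g+\delta(\rho^2+\tilde g^2).$$

Using (5.8), we get

$$2\int pg\le\int b_ap^2+\int\frac{g^2}{b_a}\le\int\Big(a\rho^2+\frac{\tilde g^2}a\Big)+2\delta\le2\int\rho\tilde g+\delta(3+\|\Gamma\|).$$

Taking $\delta$ small proves Fact II.

**Fact III:** *Consider an $\varepsilon$-obstruction of level $\alpha$ with $N$ members, where $\varepsilon\ge0$. Define*

$$\mathbf z(t,x)=\big(\exp(-it\operatorname{Im}\lambda_j)z_j(x)\big)_j\in\mathbb C^N=\mathbb R^{2N},$$

*and let $\varphi=\mathbf z/\rho$, with $\varphi=0$ where $\rho=0$. For $\varepsilon'\ge0$, the plant*

$$f(t,u)=\varphi[t]\sqrt{\Gamma|u|^2}+\varepsilon'\|u\|\,\mathbf z[t] \tag{5.9}$$

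*is globally Lipschitz in $u$ and belongs to $\mathcal F(\Gamma,\varepsilon')$. Along each of its trajectories, the real inner product $V(t)=\langle u[t],\mathbf z[t]\rangle$ satisfies*

$$\dot V\ge\alpha V+(\varepsilon'-\varepsilon)\|u[t]\|\quad\text{for almost every }t. \tag{5.10}$$

Apply $\Gamma$ to $|u+\tilde u|^2\le(1+s)|u|^2+(1+s^{-1})|\tilde u|^2$ and minimize over rational $s>0$. This gives the pointwise triangle inequality for $\sqrt{\Gamma|u|^2}$, and hence the Lipschitz property. Membership in the class follows from $|\varphi|\le1$ and $\|\mathbf z[t]\|=1$.

Green's formula produces no boundary terms, since $\mathbf z=0$ and $u\cdot\partial_\nu\mathbf z=0$ on $\partial\Omega$. Therefore

$$\dot V-\alpha V=\langle u,\mathbf z_t+\Delta\mathbf z-(q+\alpha)\mathbf z\rangle+\int\rho\sqrt{\Gamma|u|^2}+\varepsilon'\|u\|.$$

The vector $\mathbf z_t+\Delta\mathbf z-(q+\alpha)\mathbf z$ has pointwise norm $p$. So (5.7), with $g=|u[t]|$, gives (5.10). Note that members with disjoint supports can be added into one component of $\mathbf z$ without affecting this argument.

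**Proof of Theorem 3.4:** Assume (SG), and apply Proposition 3.3 to each component. Fix $f\in\mathcal F(\Gamma,\varepsilon)$ and $u_0$. With $w$ determined by $(u_0,v)$, define

$$(\mathcal Tv)[t]=E(t)^{-1}f(t,E(t)w[t]). \tag{5.11}$$

Admissibility, (3.2) and (3.5) give

$$\|\mathcal Tv\|_a\le(1+C\varepsilon)\|w\|_b\le\gamma_1\big(\|u_0\|^2+\|v\|_a^2\big)^{1/2},\qquad\gamma_1=(1+C\varepsilon)\gamma.$$

Fix $\varepsilon>0$ so that $\gamma_1<1$. Then $\mathcal T$ maps the ball $\|v\|_a\le\gamma_1(1-\gamma_1^2)^{-1/2}\|u_0\|$ into itself. This ball is convex, weakly compact and weakly metrizable.

If $v_k\to v$ weakly in the ball, then $(\mathcal Tv_k)[t]\to(\mathcal Tv)[t]$ in $L^2$ for every $t$, with a uniform bound by (3.6). Hence $\mathcal Tv_k\to\mathcal Tv$ weakly. The Schauder–Tychonoff theorem gives a fixed point. The corresponding $u=Ew$ is a trajectory of (3.1). By (3.6), it satisfies (3.3) with constants independent of $f$ and $n$. So statement 1 implies statement 3, which implies statements 2 and 4.

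Now suppose that (SG) fails at some $\alpha\ge0$. For any $\varepsilon>0$, take the obstruction of Fact II and the initial state $u_0=\mathbf z[0]$. Then $V(0)=\|u_0\|=1$.

With $\varepsilon'=\varepsilon$, inequality (5.10) gives $\|u[t]\|\ge V(t)\ge1$ along every trajectory. So statement 4 fails.

With $\varepsilon'=0$, the plant belongs to $\mathcal F(\Gamma)$. Any trajectory that satisfies (3.3) then has $\exp(-\alpha t)V(t)\ge1-\varepsilon G/\sigma$. For $\varepsilon<\sigma/G$, this contradicts $V(t)\to0$. So statement 2 fails. All plants used here are globally Lipschitz. ◁

**Proof of Corollary 3.5:** Take $G,\sigma$ from Theorem 3.4, and choose $T$ with $G\exp(-\sigma T)\le1/2$. The shifted plant $f(jT+\cdot,\cdot)$ belongs to $\mathcal F(\Gamma)$. Select one of the trajectories constructed above for this plant and the initial state $u_0$. Let $\mathcal K_j(u_0)$ be its trace on $(0,T)\times\Sigma$. If $f$ is time-invariant, use the same selection for every $j$.

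Two trajectories with the same initial state and control differ by an element of $L^2(0,T;H^1_0)$. They coincide, by the energy identity and Gronwall's lemma. The closed loop therefore follows the selected trajectories, and $\|u[t]\|\le2^{-j}G\|u[0]\|$ on $[jT,(j+1)T]$. This is (3.3) with new constants.

Under (3.8), estimate (3.5) applies to differences. It shows that $\mathcal T$ is a contraction with factor $\gamma$, and that its fixed point is Lipschitz in $u_0$. By (3.6) and the trace theorem, so is $\mathcal K_j$. ◁

The remaining proofs use two classical identities. Let $\Phi$ be smooth and real, $w=\exp(\Phi)z$, and $\beta=q+\operatorname{Re}\lambda$. Then $\exp(\Phi)P_\lambda z=Lw=L_sw+L_aw$, where

$$L_s=\Delta+|\nabla\Phi|^2-\beta,\qquad L_a=-2\nabla\Phi\cdot\nabla-\Delta\Phi-i\operatorname{Im}\lambda.$$

**Fact IV:** *For compactly supported $w\in H^2$ and smooth real $\mu$,*

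$$X:=\operatorname{Re}\langle L_sw,L_aw\rangle=2\int\Phi''(\nabla w,\nabla\bar w)+\int\Big(2\Phi''(\nabla\Phi,\nabla\Phi)-\tfrac12\Delta^2\Phi\Big)|w|^2, \tag{5.12}$$

$$\int\mu|\nabla w|^2=\int\Big(\mu(|\nabla\Phi|^2-\beta)+\tfrac12\Delta\mu\Big)|w|^2-\operatorname{Re}\int\mu\bar wL_sw. \tag{5.13}$$

*For $w\in H^2(0,1)$ with $w(0)=w(1)=w'(1)=0$, both identities hold once $\Phi'(0)|w'(0)|^2$ is added to the right side of (5.12).*

Both follow by integration by parts. The term $i\operatorname{Im}\lambda$ does not contribute to $X$, because $\langle L_sw,w\rangle$ is real. Expanding the square also gives

$$\|Lw\|^2\ge\|L_sw\|^2+2X,\qquad\|Lw\|^2\ge4X. \tag{5.14}$$

**Proof of Theorem 4.2:**

*Step 1: the absence of forts survives a small thickening.* Suppose that $S_k$ is a fort of $\mathcal R_{1/k}$ for every $k$. Pass to a subsequence that converges in the Hausdorff metric to a nonempty closed set $S$. Let $y\in\operatorname{ex}(S)$, and let $O$ be a small connected relatively open neighborhood of $y$ in $\bar\Omega$. For large $k$, the set $S_k$ meets $O$.

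If $O$ contains no point of $\operatorname{ex}(S_k)$, then $S_k\cap O$ is open and closed in $O$. In that case $O\subseteq S_k$ and $O\cap\bar\Sigma=\emptyset$. This cannot happen for infinitely many $k$, because $y$ is exposed in $S$. So there are $y_k\in\operatorname{ex}(S_k)$ with $y_k\to y$, and $x_k\in S_k$ with $(x_k,y_k)\in\mathcal R_{1/k}$. A limit point $x$ of $x_k$ lies in $S$ and satisfies $(x,y)\in\mathcal R$. Hence $S$ is a fort of $\mathcal R$.

Under the hypothesis of (a), we may therefore fix $r>0$ such that $\mathcal R_r$ has no fort.

*Step 2: a limit of obstructions.* Suppose that (SG) fails for $M^2I+\Gamma$ at some $\alpha$. Fact II gives $(1/k)$-obstructions, with associated functions $\rho_k,p_k$. Taking $g=p_k$ in (5.7) shows that $\|p_k\|$ is bounded. Since

$$\|\nabla z\|^2=-\operatorname{Re}\langle P_\lambda z,z\rangle-\beta\|z\|^2,$$

the sum of $\|\nabla z_j\|^2$ over the $k$-th family is bounded too. Thus $\rho_k$ is bounded in $H^1$. A subsequence converges in $L^2$ to some $\rho$ with $\|\rho\|=1$. Extend all these functions by zero to $D$.

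Let $S\subseteq\bar\Omega$ be the essential support of $\rho$. It is not a fort. So there are $y\in\operatorname{ex}(S)$ and relatively open sets $A\supseteq S$ and $B\ni y$ with $(A\times B)\cap\mathcal R_r=\emptyset$. If $g$ vanishes outside $B$, then

$$\int\rho_k\sqrt{\Gamma g^2}\le\|\rho_k\|_{L^2(\Omega\setminus A)}\|\Gamma\|^{1/2}\|g\|=o(1)\|g\|.$$

Taking $g=\mathbf 1_B(p_k-M\rho_k)_+$ in (5.7) yields

$$\|(p_k-M\rho_k)_+\|_{L^2(B)}\to0. \tag{5.15}$$

*Step 3: unique continuation.* Choose an open neighborhood $\mathcal N$ of $y$ in $\mathbb R^d$ such that $\mathcal N\cap\bar\Omega\subseteq B$ and $O=\mathcal N\cap D$ is connected. The set $O$ meets $S$. It also meets the complement of $S$, since $y$ is exposed. So it contains a point of $\partial S$.

Take $x_1\notin S$ close enough to this point that a nearest point $y_0\in S$ to $x_1$ lies in $O$. Put $x_0=(x_1+y_0)/2$ and $\psi(x)=|x-x_0|^{-2}$. Then $y_0$ is the only maximum point of $\psi$ on $S$. Fix $\chi\in C_c^\infty(O\setminus\{x_0\})$ equal to one near $y_0$.

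With $\mu=|x-x_0|^{-4}$, the Hessian of $\psi$ has radial eigenvalue $6\mu$ and tangential eigenvalues $-2\mu$. For $\Phi=\tau\psi$ and $w$ supported in $\operatorname{supp}\chi$, Fact IV gives

$$X\ge8\tau^3\int\mu|\nabla\psi|^2|w|^2-C\tau\|w\|^2-C\tau\|w\|\,\|L_sw\|.$$

By (5.14), for all large $\tau$ and uniformly in $\operatorname{Im}\lambda$,

$$\tau^3\|\exp(\tau\psi)\chi z\|^2\le C\|\exp(\tau\psi)P_\lambda(\chi z)\|^2. \tag{5.16}$$

For some $\delta>0$, the compact set $F=\operatorname{supp}\nabla\chi\cap\{\psi\ge\psi(y_0)-\delta\}$ is disjoint from $S$. The sum of $\int_F(|z_j|^2+|\nabla z_j|^2)$ over the $k$-th family tends to zero. For the gradients, this follows from (5.13) with $\Phi=0$ and a nonnegative multiplier in $C_c^\infty(D\setminus S)$ equal to one on $F$.

Sum (5.16) over the $k$-th family, use (5.15), and let $k\to\infty$ with $\tau$ fixed. We obtain

$$\tau^3\|\exp(\tau\psi)\chi\rho\|^2\le CM^2\|\exp(\tau\psi)\chi\rho\|^2+C\exp\big(2\tau(\psi(y_0)-\delta)\big).$$

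Letting $\tau\to\infty$ shows that $\rho=0$ near $y_0$. This contradicts $y_0\in S$. Hence (SG) holds, and Theorem 3.4 gives (a).

*Step 4: proof of (b).* As in the examples of [11], we prescribe an eigenfunction that the actuator cannot affect. Let $S$ be a fort. Let $e_1>0$ be the first Dirichlet eigenfunction of $-\Delta$ on $\Omega$, with eigenvalue $\mu_1$. Choose a smooth function $0\le\chi\le1$ that equals one near $\operatorname{ex}(S)$ and has compact support in the open $r$-neighborhood of $\operatorname{ex}(S)$. Define

$$z=(1-\chi)\mathbf 1_Se_1+\chi e_1^2.$$

The function $\mathbf 1_S$ is locally constant on $\bar\Omega\setminus\operatorname{ex}(S)$, and $(1-\chi)\mathbf 1_S=0$ on $\Sigma$. So $z$ is smooth and belongs to $Z$. It is positive at all points of $\Omega$ near $S$. Moreover, $g=\Delta z+\mu_1z$ is supported in $\operatorname{supp}\chi$.

Use a partition of unity to write $g=\sum_{j=1}^Ng_j$, with $g_j$ supported within distance $r$ of a point $y_j\in\operatorname{ex}(S)$. Choose $x_j\in S$ with $(x_j,y_j)\in\mathcal R$. Choose $\varphi_j\in C_c^\infty(\Omega)$, supported within distance $r$ of $x_j$, with $\langle\varphi_j,z\rangle=1$. For $c_0=q+\mu_1+1$, every trajectory of (4.1) satisfies

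$$\frac d{dt}\langle u,z\rangle=\langle u,\Delta z+(\mu_1+1)z\rangle-\langle u,g\rangle=\langle u,z\rangle.$$

This proves (b). ◁

**Proof of Theorem 4.3:** Note that $(\Gamma_\ell^*g)(y)=\int g(y-\ell r)\kappa(dr)$.

First let $\kappa((0,1])=0$ and $M>0$. Take $\Phi=\tau(x+x^2)$, $a=\exp(2\Phi)$ and $b=a/M^2$. This pair is admissible for $M^2\Gamma_\ell$, because $1/a$ is decreasing. Fact IV and (5.14) give $\|Lw\|^2\ge16\tau^3\|w\|^2$ for every $\lambda$. So (SG) holds for large $\tau$.

From now on, fix $r_0\in(0,1]$ with $\kappa_0=\kappa([r_0,1])>0$. Then $\hat\kappa(\vartheta)\ge\kappa_0\exp(r_0\vartheta)$ for $\vartheta\ge0$, so $m_*$ is finite. Put $M=m\ell^{-3/2}$ with $m>0$.

*Step 1: (SG) holds for $m<m_*$ and small $\ell$.* If $\beta=q+\alpha>M$, the pair $(1,M^{-2})$ works, since $\|P_\lambda z\|\ge\beta\|z\|$. It remains to treat $q\le\beta\le M$.

Fix $m_1\in(m,m_*)$. Because $m_1<m_*$, the equation

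$$2\theta^2\theta'=m_1^2\hat\kappa(\theta)$$

has a smooth solution on all of $[0,1]$ when $\theta(0)>0$ is small. Define

$$\Psi(x)=\frac1{2\ell}\int_0^x\theta,\qquad a=\exp(2\Psi),\qquad b=\frac{a}{M^2\hat\kappa(\theta)}.$$

Convexity of $\Psi$ gives $-2\Psi(y-\ell r)\le-2\Psi(y)+\theta(y)r$. So $(a,b)$ is admissible for $M^2\Gamma_\ell$.

Apply Fact IV with $\Phi=\Psi-\frac12\ln\hat\kappa(\theta)$. Then $k:=\Phi'=\theta/(2\ell)+O(1)$ in $C^3([0,1])$. For small $\ell$ we have $k,k'\ge c/\ell$, and hence

$$X\ge2\int k'\big(|w'|^2+k^2|w|^2\big)-C\ell^{-1}\|w\|^2\ge0.$$

In particular, $\|L_sw\|\le\|Lw\|$. Use (5.13) with $\mu=k'$, the second inequality in (5.14), and $|\beta|\le C\ell^{-3/2}$. This gives

$$\|Lw\|^2\ge16\int k^2k'|w|^2-C\ell^{-5/2}\|w\|^2-C\ell^{-1}\|w\|\,\|Lw\|.$$

Here $16k^2k'=m_1^2\ell^{-3}\hat\kappa(\theta)+O(\ell^{-2})$. Also, $\ell^{-1}\|w\|\,\|Lw\|\le\ell^{-5/2}\|w\|^2+\ell^{1/2}\|Lw\|^2$. For small $\ell$ and $w\ne0$, it follows that

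$$\|Lw\|^2\ge(1-C\ell^{1/2})\,m_1^2\ell^{-3}\int\hat\kappa(\theta)|w|^2>M^2\int\hat\kappa(\theta)|w|^2.$$

This is (3.4).

*Step 2: wave packets for $m>m_*$.* We construct a $0$-obstruction of level $1$ for $M^2\Gamma_\ell$. Fix $m_1>m_*$ and $\delta>0$ with $(1+\delta)m_1<m$. Define

$$W(\vartheta)=\frac{2\vartheta^2}{m_1^2\hat\kappa(\vartheta)}+\frac{\delta_1}{1+\vartheta^2},$$

where $\delta_1>0$ is so small that $\int_0^\infty W<1$. Let $\theta$ now denote the inverse of $\vartheta\mapsto\int_0^\vartheta W$. Then $\theta(0)=0$, the function $\theta$ tends to $+\infty$ at a point of $(0,1)$, and

$$2\theta^2\theta'\le m_1^2\hat\kappa(\theta). \tag{5.17}$$

Define $x_\ell$ by $\theta(x_\ell)=\ln^2\ell$. We work on the interval where $-1\le\theta\le2\ln^2\ell$. For small $\ell$, it contains the $\ell^{1/4}$-neighborhood of $[0,x_\ell]$.

We write $\tilde O$ for bounds that hold up to a power of $|\ln\ell|$. On $[-1,\infty)$, the function $W$ and each of its derivatives are bounded, and $1/W$ grows at most quadratically. Since $\theta'=1/W(\theta)$, we have $\theta'\ge c$ on our interval, and each derivative of $\theta$ is $\tilde O(1)$ there. Put

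$$k=\frac{\theta}{2\ell},\qquad\Psi(x)=\int_0^xk,\qquad s(x)=\int_0^x\sqrt{k'}.$$

For a real function $\phi$ on $\mathbb R$, write $\tilde\phi(s)=s\phi(s)-\phi'(s)$. The Gaussian $\exp(-s^2/2)$ satisfies $\int\tilde\phi^2=2\int\phi^2$. Truncating a multiple of it, and using uniform convergence of Riemann sums, we find $\phi\in C_c^\infty(\mathbb R)$ and $\eta>0$ such that

$$\eta\sum_{j\in\mathbb Z}\phi(s-j\eta)^2\ge1,\qquad\eta\sum_{j\in\mathbb Z}\tilde\phi(s-j\eta)^2\le2(1+\delta)^2\quad\text{for all }s\in\mathbb R. \tag{5.18}$$

Neither $\phi$ nor $\eta$ depends on $\ell$.

Let $\phi_j(x)=\phi(s(x)-j\eta)$, and keep the finitely many $j$ for which $\phi_j\not\equiv0$ on $[0,x_\ell+\ell]$. Define $x_j$ by $s(x_j)=j\eta$. The support of $\phi_j$ lies within $C\sqrt\ell$ of $x_j$. Set

$$k_j=k(x_j),\qquad\lambda_j=1-2ik_j^2,\qquad z_j=\sqrt\eta\,\exp(-\Psi+ik_jx)\,\phi_j.$$

With $d_j=k-k_j$, direct differentiation gives

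$$\frac{\exp(\Psi-ik_jx)}{\sqrt\eta}P_{\lambda_j}z_j=2(1-i)k(d_j\phi_j-\phi_j')+\phi_j''-2id_j\phi_j'+\big((2i-1)d_j^2-k'-q-1\big)\phi_j.$$

As a function of $s$, $k$ has first derivative $\sqrt{k'}$ and second derivative $k''/(2k')=\tilde O(1)$. So $d_j=\sqrt{k'}\,(s-j\eta)+\tilde O(1)$ on the support of $\phi_j$. The right side above therefore equals

$$2(1-i)k\sqrt{k'}\,\tilde\phi(s-j\eta)+\tilde O(\ell^{-1}).$$

The supports have bounded overlap, and $16k^2k'=2\theta^2\theta'\ell^{-3}$. Thus (5.17) and (5.18) give, on $[0,x_\ell+\ell]$,

$$\rho\ge\exp(-\Psi),\qquad p\le\big((1+\delta)m_1+o(1)\big)\ell^{-3/2}\sqrt{\hat\kappa(\theta)}\,\exp(-\Psi). \tag{5.19}$$

*Step 3: the two ends.* Multiply every $z_j$ by two rescaled smooth cutoffs. The first rises from $0$ to $1$ on $[\sqrt\ell,2\sqrt\ell]$. The second falls from $1$ to $0$ on $[x_\ell,x_\ell+r_0\ell]$. Extend the products by zero.

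Add one more member, $\ell^{-1/2}\chi(x/\sqrt\ell)\xi(x)$, with $\lambda=1$. Here $\xi''=(q+1)\xi$, $\xi(0)=0$ and $\xi'(0)=1$. The smooth cutoff $\chi$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

All members now belong to $Z$. From here on, $\rho$ and $p$ refer to this modified family. We have $p=0$ outside $[\sqrt\ell,x_\ell+r_0\ell]$, and $\rho\ge\exp(-\Psi)$ on $[2\sqrt\ell,x_\ell]$.

*Step 4: verification of (5.7).* Define $\zeta(x,r)=\exp(\theta(x)r/2)\,\hat\kappa(\theta(x))^{-1/2}$ for $x\in[0,x_\ell]$, and $\zeta=0$ otherwise. Then $\int\zeta^2\kappa(dr)\le1$. For $g\ge0$, the Cauchy–Schwarz inequality gives

$$\int\rho\sqrt{\Gamma_\ell g^2}\ge\int Rg,\qquad R(y)=\int\rho(y-\ell r)\,\zeta(y-\ell r,r)\,\kappa(dr).$$

It suffices to prove $p\le MR$. Whenever $y-\ell r\in[2\sqrt\ell,x_\ell]$, Taylor's formula and the Lipschitz continuity of $\ln\hat\kappa$ show that the integrand in $R(y)$ is at least

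$$(1-o(1))\exp\big(-\Psi(y)+\theta(y)r\big)\,\hat\kappa(\theta(y))^{-1/2}. \tag{5.20}$$

There are three regions to check.

* On $[4\sqrt\ell,x_\ell-\ell]$, (5.20) gives $R\ge(1-o(1))\exp(-\Psi)\sqrt{\hat\kappa(\theta)}$. The bound on $p$ in (5.19) still holds there. Since $(1+\delta)m_1<m$, we get $p\le MR$.

* On $[\sqrt\ell/2,5\sqrt\ell]$, we have $k=O(\ell^{-1/2})$, $\Psi=O(1)$ and $\rho\ge c$. So on $[\sqrt\ell,4\sqrt\ell]$ we have $p=\tilde O(\ell^{-1})$, while $MR\ge c\ell^{-3/2}$.

* On $[x_\ell-\ell,x_\ell+r_0\ell]$, we have $p=\tilde O(\ell^{-2})\exp(-\Psi)$, and (5.20) applies for $r\ge r_0$. Since $\exp(\theta r)$ increases with $r$, we have $\int_{[r_0,1]}\exp(\theta r)\kappa(dr)\ge\kappa_0\hat\kappa(\theta)$. Hence $R\ge c\exp(\frac12r_0\ln^2\ell)\exp(-\Psi)$. The first exponential exceeds every power of $1/\ell$.

So $p\le MR$ everywhere when $\ell$ is small. After normalization, the family is a $0$-obstruction of level $1$. Fact III, with $\varepsilon'=0$, gives a plant (4.4) for which $\|u[t]\|\ge\exp(t)\langle u[0],\mathbf z[0]\rangle$ along every trajectory.

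Finally, choose an integer $N$ such that $N\eta$ exceeds the diameter of $\operatorname{supp}\phi$. Packets whose indices are congruent modulo $N$ have disjoint supports and can share a component. Thus $n=2N+2$ suffices. Together with Step 1 and Theorem 3.4, this proves (4.3). ◁

## 6. The Motivating Example Revisited

System (2.1) corresponds to $q=0$ and the uniform measure $\kappa$ on $[-1,1]$. Here $\hat\kappa(\vartheta)=\sinh(\vartheta)/\vartheta$, and $\int_0^\infty\vartheta^3/\sinh\vartheta\,d\vartheta=\pi^4/8$. Theorem 4.3 gives

$$M^*(\Gamma_\ell)\sim\frac{\pi^2}{2}\,\ell^{-3/2}\quad\text{as }\ell\to0^+. \tag{6.1}$$

Let $M=m\ell^{-3/2}$ with $\ell$ small, and let $t\mapsto\varphi[t]$ be continuous into $L^2$. The nonlinearity satisfies (3.8) with $\Gamma=M^2\Gamma_\ell$.

* If $m<\pi^2/2$, every such system (2.1) is globally exponentially stabilized by a globally Lipschitz sampled-data feedback.
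* If $m>\pi^2/2$, there are $n$ and $\varphi$ for which no boundary controller stabilizes (2.1).

So a true limitation exists for all small $\ell>0$, and it exceeds the bound (2.2) by a factor of order $\ell^{-3/2}$.

The direction of the interaction matters. For the bound $|f(t,u)(x)|\le M|u(x+\ell)|$, the critical coefficient is asymptotic to $2\ell^{-3/2}$. For $|f(t,u)(x)|\le M|u(x-\ell)|$, it is infinite.

An eigenvalue test on the linear time-invariant members of the class would miss (6.1). Indeed, suppose that $f(u)=Ku$ belongs to $\mathcal F(M^2\Gamma_\ell)$ and fails the Fattorini–Hautus test for stabilizability. Then $z''-\lambda z+K^*z=0$ for some nonzero $z\in Z^n$ and some $\lambda$ with $\operatorname{Re}\lambda\ge0$. It follows that $|\lambda|\,\|z\|\le\|z''-\lambda z\|\le M\|z\|$.

The operator $K$ has norm at most $eM$ for the weight $\exp(-x/\ell)$. So $K^*$ has the same bound for the weight $\exp(x/\ell)$. Also, $\|\exp(x/\ell)g'\|\ge\ell^{-1}\|\exp(x/\ell)g\|$ whenever $g(1)=0$. Applying this inequality twice gives

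$$\ell^{-2}\|\exp(x/\ell)z\|\le\|\exp(x/\ell)z''\|\le(1+e)M\|\exp(x/\ell)z\|.$$

Hence every linear time-invariant member passes the test for $M\le\ell^{-2}/4$. For small $\ell$, this is far above the critical coefficient of the class.

## 7. Concluding Remarks

With spatial weights and model-based prediction, the small-gain approach of [1] becomes exact for the classes of Definition 3.1. The exact condition identifies, up to thickening, the interaction patterns that allow arbitrary growth coefficients. It also gives the sharp asymptotic size of the limitation caused by short-range interactions on an interval.

Two questions are not settled here. The first is the value of the critical coefficient when the class is restricted to scalar equations or to time-invariant nonlinearities. For those subclasses, (3.9) and (4.3) provide lower bounds. The second is whether the sampled-data law (3.7) can always be replaced by a continuous-time Lipschitz feedback.
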